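\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\U}{\mathcal U}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb E}

\title{A Short Proof of a Corrected Frugality Theorem\\
for Service-Constraint Crowd Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crowd sensing platform with a service constraint must buy $R$ units of a
monotone submodular value from users who arrive online. Sun (2014) stated that
his SOS mechanism does so truthfully and with constant frugality. Read
literally, the frugality claim is false, because the earliest stages can
overpay without bound. We give a short, self-contained proof of a corrected
theorem, after deleting one faulty loop test from the pseudocode. A single
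argument covers the i.i.d.\ and secretary models and yields the last-stage
guarantee at which Sun's proof aims, with his parameters $\delta=8$ and
$\delta=24$. We also compare payments with the offline optimum. Suppose that
the users can jointly supply $8R$ and that none is worth more than $v$. With
suitable parameters, SOS completes the service with probability $1-O(v/R)$.
For $0<r\le R$, with probability $1-O(v/r)$, it pays at most the optimal cost
of $8R$ units, not counting early purchases of fewer than $r+v$ units. For
bounded integer marginal values, costs in a fixed positive range and a bounded
initial price, the bound covers all payments with probability $1-O(1/R)$.
\end{abstract}

\section{Introduction}

Crowd sensing platforms pay smartphone owners to measure traffic, noise or air
quality. Costs are private, measurements overlap, and a user must be hired or
turned away on arrival. When the platform needs a fixed amount $R$ of service,
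its aim is to obtain that amount cheaply and from truthful bids.

Sun \cite{Sun} proposed the SOS mechanism for this problem. It runs in stages
of doubling length. After each stage it computes the greedy cost $B$ of buying
$\delta$ times the current quota from the users seen so far, and converts $B$
into a price for the next stage. The main result, Theorem~2 of \cite{Sun},
lists six properties: truthfulness, service feasibility, computational
efficiency, individual rationality, consumer sovereignty and constant
frugality. The work lies in the last one, which appears there in two forms.

The form that the proof addresses (Lemma~6 of \cite{Sun} and the paragraph
before it) concerns the last stage. If single users have small value, that
stage can buy $R/2$ units within the budget $B$. This is argued in expectation
for i.i.d.\ users with $\delta=8$, and with constant probability in the
secretary model with $\delta=24$. The form in the introduction of \cite{Sun}
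asks for value $R$ in expectation, with a \emph{total} payment that never
exceeds the optimal offline cost of $\gamma R$ units, for a constant $\gamma$.
That literal form is false, so we do not prove it. Our contributions are as
follows, where $v$ is the largest value of one user and SOS is read as in
Section~\ref{sec:offline}.

\begin{itemize}
\item We prove the last-stage form in both models at once
(Lemma~\ref{lem:last}). Already for $\delta=8$, the probability that the last
budget $B$ is defined and SOS misses the \emph{whole} target $R$ is at most
$\min\{1/2,12v/R\}$. If $v\le R/8$, then $R/2$ units cost at most $B$ in the
last stage. Lemmas~\ref{lem:greedy}--\ref{lem:last} replace the entire original
proof, including the results that it imports.
\item We refute the literal form (Proposition~\ref{prop:false}) and prove a
corrected one (Theorem~\ref{thm:main}). It allows $\gamma=8$ in both models,
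provided that the users can supply $\gamma R$. It holds with high probability
when $v/R$ is small, and leaves out a small initial part of the purchases. That
part can be included when marginal values are bounded integers, costs lie in a
fixed positive range and the initial price is bounded.
\end{itemize}

The simplification comes from the choice of benchmark. Among all sets of users
of value at least $\delta R/2$, take one with the best ratio of value to cost.
Its ratio bounds the last threshold for \emph{every} arrival order in which
that threshold can be computed. Completion then reduces to Chebyshev's
inequality for one sum of fixed weights.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model}
fixes the model. Sections~\ref{sec:offline} and~\ref{sec:online} treat the
offline threshold computation and the online mechanism.
Section~\ref{sec:eval} gives constants and the counterexample, and
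Section~\ref{sec:end} concludes.

\section{Background and Related Work}\label{sec:related}

One line of work maximizes value under a budget. Singer \cite{Singer}
introduced the proportional share mechanism, and Badanidiyuru, Kleinberg and
Singer \cite{BKS} studied online prices proportional to marginal value. Zhao,
Li and Ma \cite{ZLM} gave the multi-stage mechanism closest to SOS. Later
results \cite{AKS,CFT} concern other budgeted mechanisms.

A second line minimizes payment under a service constraint. For additive
values, see Singer and Mittal \cite{SM} and Zhao, Ma and Liu \cite{ZML}; the
latter use the same notion of frugality and the same inflated target. Sun
\cite{Sun} treats submodular values and reuses the threshold rule in
\cite{Sun2}. The argument in \cite{Sun} is the only one for SOS that we know.
It compares an offline solution, a sample solution and the online solution,
separately in the two models. It imports Lemmas 7, 9 and 10 of \cite{ZLM},
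with their case distinctions and parameter optimization, and a splitting lemma
from \cite{BHZ}. We use none of these results.

Our elementary tools are known, and we prove them where they are stated.
Fact (F1) below goes back to \cite{NWF}. Applying it to users who refuse a
price is standard \cite{BKS,ZLM}, and value minus scaled cost is the objective
used in \cite{NET}. Marginal weights and their concentration are used in
\cite{BHZ,CFT}. Lemma~\ref{lem:greedy} is a form of the usual proportional
share analysis \cite{Singer,JT}, and the logarithmic estimate in the appendix
is the classical one for greedy covering (cf.\ \cite{Wolsey}). What we add is
the benchmark above and the resulting analysis of SOS.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}

There is a set $\U$ of $n$ users. User $i$ has a private cost $c_i>0$ and
submits a bid $b_i>0$; only the cost can be misreported. The value function $V$
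is monotone and submodular, with $V(\emptyset)=0$. Put
\[
V_i(Z)=V(Z\cup\{i\})-V(Z),\qquad v=\max_i V(\{i\}).
\]
For numbers $y_i$ indexed by users, $y(Y)$ means $\sum_{i\in Y}y_i$.

There are $T\ge2$ time steps, with at most one user in each. In the
\emph{secretary model} an adversary fixes the users, who then occupy uniformly
random distinct steps. In the \emph{i.i.d.\ model} each step independently
draws a profile, or no user, from one distribution. Conditioned on the
unordered collection of profiles, this is the secretary model. We therefore
work in the secretary model. Every result applies in the i.i.d.\ model to each
realized population that meets its hypotheses.

\subsection{Problem Formulation}

The platform irrevocably selects a set $S$ and pays $p_i$ to each $i\in S$.
A selected user has utility $p_i-c_i$, and any other user has utility $0$. The
platform wants $V(S)\ge R$, and its payment is compared with $\OPT(\gamma R)$,
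where
\[
\OPT(x)=\min\{c(X):X\subseteq\U,\ V(X)\ge x\}.
\]
Our probability bounds are useful when $v/R$ is small. This corresponds to the
assumption in \cite{Sun} that its parameter $\omega$ is large.

We use three standard facts.

\begin{description}
\item[(F1)] \emph{If $V_i(Z)\le\lambda c_i$ for all $i\in Y$, then
$V(Y)\le V(Z)+\lambda c(Y)$.}

Indeed, $V(Y)\le V(Z\cup Y)\le V(Z)+\sum_{i\in Y}V_i(Z)$.

\item[(F2)] \emph{Every $X\subseteq\U$ has weights $w_i\in[0,v]$, zero outside
$X$, such that $w(X)=V(X)$ and $w(Y)\le V(Y)$ for all $Y\subseteq\U$.}

Order $X$ and let $w_i$ be the marginal value of $i$ over its predecessors.
Deleting predecessors can only increase a marginal value.

\item[(F3)] \emph{Let $A$ be the users in a fixed set of $qT$ steps, and fix
$y_i\in[0,M]$. Then $y(A)$ has mean $\mu=q\,y(\U)$, and
$\Pr[|y(A)-\mu|\ge s]\le M\mu/s^2$ for $s>0$.}

A user lies in $A$ with probability $q$, and two distinct users do so with
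probability at most $q^2$. So the variance is at most $q\sum_i y_i^2\le M\mu$,
and Chebyshev's inequality applies.
\end{description}

\section{Offline Threshold under the Service Constraint}\label{sec:offline}

Fix $\delta>0$ and $\nu>1$. Given a quota $R'>0$ and a sample $A$ with
$V(A)\ge\delta R'$, Algorithms 3 and 4 of \cite{Sun} compute a threshold as
follows.

\begin{enumerate}
\item Order $A$ greedily: after a prefix $Z$ comes a remaining user of largest
\emph{density} $V_i(Z)/b_i$.
\item Let $G$ be the shortest prefix with $V(G)\ge\delta R'$, and put $B=b(G)$.
\item Starting from $J=\emptyset$, add users in this order while the next user
$i$ satisfies $V_i(J)/b_i\ge V(J\cup\{i\})/B$.
\item Return $\rho^*=V(J)/(\nu B)$.
\end{enumerate}

The first user always passes the test, so $\rho^*>0$.

The printed Algorithm~4 has the further loop test $V(J)\le B$, which compares
service with money. It is absent from the prose description in \cite{Sun} and
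from the rule in \cite{Singer,ZLM}, and we delete it. Some correction is
necessary: if $V(X)=|X|$ and all costs are tiny, that test stops the loop after
one user, and a single unit of service is priced at $\nu B$.

Except in Lemma~\ref{lem:basic}, which proves truthfulness, we take $b_i=c_i$.

\begin{lemma}\label{lem:greedy}
We have $J\subseteq G$, and every $Y\subseteq A$ satisfies
\begin{equation}\label{eq:greedy}
V(Y)\le\bigl(V(J)+v\bigr)\bigl(1+c(Y)/B\bigr).
\end{equation}
In particular, $V(J)\ge V(G)/2-v\ge\delta R'/2-v$.
\end{lemma}

\begin{proof}
Densities do not increase along the greedy order, and the last member of $J$
has density at least $V(J)/B$. Summing over $J$ gives $c(J)\le B=c(G)$. Both
sets are prefixes, so $J\subseteq G$. The user after $J$, if there is one,
fails the test and has the largest remaining density. Hence
$V_i(J)\le c_i(V(J)+v)/B$ for all $i\in A$, and (F1) gives \eqref{eq:greedy}.
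For the last claim take $Y=G$.
\end{proof}

\section{Online Mechanism under the Service Constraint}\label{sec:online}

\subsection{Mechanism Design}

SOS starts with $S=\emptyset$ and a threshold $\rho^*=\varepsilon>0$. For
$k=\lfloor\log_2T\rfloor,\dots,1,0$ it runs a stage that has cumulative quota
$R'=2^{-k}R$ and ends at step $\lfloor2^{-k}T\rfloor$.

\begin{itemize}
\item An arriving user $i$ is selected if and only if $V(S)<R'$ and
$b_i\le V_i(S)/\rho^*$. The payment is then $V_i(S)/\rho^*$, evaluated before
$i$ joins $S$.
\item After each stage but the last, $\rho^*$ is \emph{updated} as in
Section~\ref{sec:offline}, using the quota $R'$ of that stage and the set $A$
of all users seen so far.
\end{itemize}

The update is undefined in \cite{Sun} when $V(A)<\delta R'$. In that case we
keep the old threshold. We call $1/\rho^*$ the \emph{price}: a stage pays its
price times the value that it adds to $S$.

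\subsection{Mechanism Analysis}

\begin{lemma}\label{lem:basic}
For every arrival order, SOS has the following properties.
\begin{enumerate}
\item Truthfulness: bidding $c_i$ is a dominant strategy.
\item Service feasibility: $V(S)<R'+v$ throughout a stage with quota $R'$.
\item Computational efficiency: each step uses $O(n^2)$ evaluations of $V$.
If $V$ counts the covered locations among $m$, each step takes
$O(mn\min\{m,n\})$ time.
\item Individual rationality: a truthful user has nonnegative utility.
\item Consumer sovereignty: a user of positive marginal value who arrives while
$V(S)<R'$ wins with any sufficiently low bid.
\end{enumerate}
\end{lemma}

\begin{proof}
While the quota is open, an arriving user faces the offer $V_i(S)/\rho^*$,
which does not depend on that user's bid. A truthful bid accepts exactly when
the offer covers the cost. This gives 1, 4 and 5. A purchase starts below the
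quota and adds at most $v$, which gives 2. An update needs $O(|G|)$ scans of
the sample. Here $|G|\le n$, and in the coverage case $|G|\le m$, because each
member of $G$ covers a new location. This gives 3.
\end{proof}

The overshoot in item 2, overlooked in \cite{Sun}, is unavoidable because users
are indivisible. The open-quota condition in item 5 is also present there. The
next lemma is the core of the proof.

\begin{lemma}\label{lem:last}
Suppose that
\begin{equation}\label{eq:a}
a:=\frac{\delta}{4}\Bigl(1-\frac1\nu\Bigr)>1.
\end{equation}
Let $\mathcal D$ be the event that the last update is defined, that is, that
the users in the first $\lfloor T/2\rfloor$ steps have value at least
$\delta R/2$. Let $B$ be the budget of that update and $S$ the final selection.
\begin{enumerate}
\item[(a)] $\displaystyle\Pr[\mathcal D\text{ and }V(S)<R]\le
\min\Bigl\{\frac12,\ \frac{a}{(a-1)^2}\cdot\frac vR\Bigr\}$.
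\item[(b)] On $\mathcal D$, if $v<\delta R/4$, the last price is at most
$\nu B/(\delta R/4-v)$. If $\nu(R/2+v)\le\delta R/4-v$, the last stage
therefore pays at most $B$ until it has added $R/2$ units, including the
purchase that reaches this amount, and at most $2B$ in all.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) follows from Lemma~\ref{lem:greedy} with $R'=R/2$, since the purchases
in question add less than $R/2+v$ and $R+v$, respectively.

For (a), let $X\subseteq\U$ maximize $V(X)/c(X)$ subject to
$V(X)\ge\delta R/2$. If there is no such set, $\mathcal D$ is empty. Take the
weights $w$ of $X$ from (F2), and put
\[
\lambda=\frac{V(X)}{\nu\,c(X)},\qquad y_i=\max\{w_i-\lambda c_i,0\}\in[0,v].
\]
These numbers do not depend on the arrival order, and
\[
y(\U)\ge V(X)-\lambda c(X)=(1-1/\nu)V(X)\ge2aR.
\]
On $\mathcal D$, the set $G$ of the last update is a candidate for $X$. As
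$J\subseteq G$, the last threshold satisfies
$\rho^*\le V(G)/(\nu c(G))\le\lambda$.

Let $L$ be the users of the last stage, and suppose that $\mathcal D$ holds and
$V(S)<R$. The quota then stayed open, so each $i\in L$ was selected or refused
its offer. In either case $V_i(S)\le\lambda c_i$, by submodularity. With
$Y=\{i\in L:y_i>0\}$, facts (F2) and (F1) give
\[
y(L)=w(Y)-\lambda c(Y)\le V(Y)-\lambda c(Y)\le V(S)<R.
\]
The last stage has at least half of the steps, so $\mu=\E\,y(L)\ge aR$. By (F3),
\[
\Pr[y(L)<R]\le\frac{v\mu}{(1-1/a)^2\mu^2}\le\frac{a}{(a-1)^2}\cdot\frac vR.
\]
Finally, $y(L)<R$ cannot hold both for an arrival sequence and for its time
reversal, because their two sets $L$ cover $\U$ and $y(\U)>2R$. So its
probability is also at most $1/2$.
\end{proof}

When $V(S)\ge R$, the last stage has added more than $R/2-v$, by
Lemma~\ref{lem:basic}. This completes our replacement for the argument of
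\cite{Sun}, which takes $\mathcal D$ for granted and obtains its constants in
the limit of small users. That argument neither compares $B$ with $\OPT$ nor
bounds the payments of earlier stages. To go further we need one more estimate.
Constants in $O(\cdot)$ now depend only on $\delta,\nu,\gamma$, unless stated
otherwise.

\begin{lemma}\label{lem:price}
Suppose that $V(\U)\ge\gamma R$, where
\begin{equation}\label{eq:gamma}
\gamma>\delta\qquad\text{and}\qquad
\nu\Bigl(1+\ln\frac{\gamma}{\gamma-\delta}\Bigr)<\gamma.
\end{equation}
There is $\kappa=\kappa(\delta,\nu,\gamma)\in(0,1)$ such that, with probability
$1-O(v/R')$, the update with quota $R'$ is defined and sets a price of at most
$\kappa\,\OPT(\gamma R)/R$.
\end{lemma}

The proof is in Appendix~\ref{app}. Together the lemmas give the corrected
theorem.

\begin{theorem}\label{thm:main}
Let $\delta,\nu,\gamma$ satisfy \eqref{eq:a} and \eqref{eq:gamma}, for example
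$(\delta,\nu,\gamma)=(32/5,3,8)$, $(8,3,10)$ or $(24,3,25)$. In the i.i.d.\ and
secretary models, SOS as specified above has the five properties of
Lemma~\ref{lem:basic} and the last-stage frugality of Lemma~\ref{lem:last}. If
$V(\U)\ge\gamma R$, the following also hold.
\begin{enumerate}
\item[(i)] $V(S)\ge R$ with probability $1-O(v/R)$. Hence $\E V(S)\ge R-O(v)$.
\item[(ii)] Let $0<r\le R$. With probability $1-O(v/r)$, the stages with quota
at least $r$ together pay at most $\OPT(\gamma R)$. The other stages buy fewer
than $r+v$ units.
\item[(iii)] Suppose also that $V$ is integer valued, all costs lie in
$[1,\beta]$, $v\le\beta$ and $1/\varepsilon\le\beta$. Then the total payment of
all stages is at most $\OPT(\gamma R)$ with probability $1-O(1/R)$, where the
constant also depends on $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:price} gives $\Pr[\mathcal D]\ge1-O(v/R)$, so (i) follows from
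Lemma~\ref{lem:last}(a).

For (ii), write $C=\OPT(\gamma R)$. We may assume $v\le(1-\kappa)r/2$, since
otherwise the probability bound is trivial. As $Tv\ge V(\U)\ge\gamma R$ and
$\gamma>4$, the first quota is below $2R/T<v<r$. So every stage with quota at
least $r$ follows an update with quota at least $r/2$. The failure
probabilities of Lemma~\ref{lem:price} for these updates are bounded by a
geometric series with sum $O(v/r)$. If none fails, these stages pay at most
$\kappa C(R+v)/R\le(1+\kappa)C/2$. The claim about the other stages is item 2
of Lemma~\ref{lem:basic}.

For (iii), each member of $G$ adds at least one unit, so
$B\le\beta V(G)\le2\beta(V(J)+v)$. Since $V(J)\ge1$, every price, including the
initial one, is at most $P=2\nu\beta(1+\beta)$. Also $C\ge R/\beta$. Apply the
argument for (ii) with $r=(1-\kappa)R/(4\beta P)$. The omitted stages pay at
most $2rP\le(1-\kappa)C/2$, so the total is at most $C$.
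\end{proof}

\section{Performance Evaluation}\label{sec:eval}

\subsection{Parameter Choices}

In \cite{Sun} the ratio $\gamma$ is identified with the parameter $\delta$, and
$\nu$ is not fixed explicitly. We keep $\gamma$ and $\delta$ apart. For $\nu=3$
the bounds are as follows.

\begin{center}
\begin{tabular}{c|c|c|c|c}
$\delta$ & bound in Lemma~\ref{lem:last}(a) & condition in
Lemma~\ref{lem:last}(b) & $\gamma$ &
$\nu\bigl(1+\ln\frac{\gamma}{\gamma-\delta}\bigr)$\\ \hline
$32/5$ & $240\,v/R$ & $v\le R/40$ & $8$ & $<7.83$\\
$8$ & $12\,v/R$ & $v\le R/8$ & $10$ & $<7.83$\\
$24$ & $4v/(9R)$ & $v\le9R/8$ & $25$ & $<12.66$
\end{tabular}
\end{center}

The limiting choices implicit in the appendix of \cite{Sun} are
$(\delta,\nu)=(8,4)$ and $(24,12)$. Theorem~\ref{thm:main} covers these too,
with $\gamma=11$ and $\gamma=31$. For them, Lemma~\ref{lem:last}(b) prices
$R/2+v$ units at no more than $(1+O(v/R))B$ when $v\le R$.

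\subsection{Limits of the Guarantee}

Neither the exception in Theorem~\ref{thm:main}(ii) nor the error term in (i)
can simply be removed, even for additive values and arbitrarily small $v/R$.

\begin{proposition}\label{prop:false}
Fix $\varepsilon>0$, $\nu>1$, $\gamma\ge\delta>0$, an integer $R\ge2$ and
$N>1$. There is a secretary instance with $V(X)=|X|$ and $V(\U)\ge\gamma R$ on
which SOS pays more than $N\cdot\OPT(\gamma R)$ with probability at least
$1-1/N$, and on which $\E V(S)<R$.
\end{proposition}

\begin{proof}
Put $\ell=\lceil\gamma R\rceil$, and let $n=T\ge2N\ell$ be a power of two. Give
$\ell$ users cost $1$ and the others cost $H>\max\{N\ell,\nu\}$. Then
$\OPT(\gamma R)=\ell$. With probability at least $1-2\ell/T\ge1-1/N$, the first
two users both cost $H$. If the first is selected, SOS pays at least $H$.
Otherwise, since $\delta R/T\le1$, the first update has $G=J$ equal to that one
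user. It sets the price $\nu H$, which is paid to the second user.

With positive probability all cheap users arrive in the first half. The last
price is then $\nu<H$, so the last stage buys nothing and $V(S)<R/2+1\le R$.
Since $V(S)\le R$ always holds here, $\E V(S)<R$.
\end{proof}

The deleted loop test affects neither argument, so the proposition also applies
to the pseudocode as printed.

\section{Conclusions}\label{sec:end}

The last-stage guarantee for SOS follows from one fixed benchmark set and one
use of Chebyshev's inequality, with no distinction between the two arrival
models. When users are small and can supply $8R$, a greedy covering estimate
extends it to a high-probability comparison with $\OPT(8R)$. In general that
comparison must omit the earliest purchases. Under the boundedness assumptions
of Theorem~\ref{thm:main}(iii), it covers the whole payment.

\appendix
\section{Proof of Lemma~\ref{lem:price}}\label{app}

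By \eqref{eq:gamma} and continuity, we can fix $\eta>0$ with $2\eta<\delta$,
$4\eta<\gamma-\delta$ and
\[
\kappa:=\nu\cdot\frac{\delta}{\delta-2\eta}\cdot\frac{1+\eta}{\gamma-3\eta}
\Bigl(1+\ln\frac{\gamma-3\eta}{\gamma-\delta-4\eta}\Bigr)<1.
\]
Write $C=\OPT(\gamma R)$ and $q=R'/R$. We may assume $v\le\eta R'$, since
otherwise the probability bound is trivial.

\emph{The sample contains a share of the optimum.}
From a set attaining $C$, delete the users who cost more than $M=Cv/(\eta R)$.
There are at most $\eta R/v$ of them, so the remaining set $X$ has
$V(X)\ge(\gamma-\eta)R$. Scale its weights from (F2) down so that
$w(X)=(\gamma-\eta)R$.

Let $Y=X\cap A$, where the sample $A$ occupies $\lfloor qT\rfloor$ steps. Since
$w(X)/T\le v\le\eta R'$, the mean of $w(Y)$ lies between $(\gamma-2\eta)R'$ and
$\gamma R'$. The mean of $c(Y)$ is at most $qC$. Apply (F3) to the weights and
to the costs of the members of $X$. Except with probability at most
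$(\gamma\eta^{-2}+\eta^{-3})\,v/R'$, we obtain
\[
V(Y)\ge W:=(\gamma-3\eta)R'\qquad\text{and}\qquad c(Y)\le K:=(1+\eta)qC.
\]

\emph{That share forces a low price.}
Assume these two inequalities. Then the update is defined, and
$V(G)\le(\delta+\eta)R'<W$. Suppose that $i\in G$ raises the value of the
greedy prefix from $x$ to $x'$. Its density $(x'-x)/c_i$ is the largest in $A$
at that point, so (F1) gives $W\le x+K(x'-x)/c_i$. Thus
\[
c_i\le K\,\frac{x'-x}{W-x}\le K\ln\frac{W-x}{W-x'}.
\]
Summing over $G$ gives
\[
B\le K\ln\frac{W}{W-V(G)}\le K\ln\frac{\gamma-3\eta}{\gamma-\delta-4\eta}.
\]
Lemma~\ref{lem:greedy} gives $W\le(V(J)+v)(B+K)/B$ and
$V(J)\ge(\delta/2-\eta)R'$. Therefore
\[
\frac1{\rho^*}=\frac{\nu B}{V(J)}
\le\nu\Bigl(1+\frac{v}{V(J)}\Bigr)\frac{K+B}{W}
\le\frac{\kappa C}{R},
\]
which proves the lemma. \qed

\end{document}
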